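# A Short Proof of Linear Speedup for Compressed Distributed Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the compressed primal–dual stochastic gradient algorithm RCP-SGD of Xie, Ren, Yi, Yang, and Wang, which tolerates both relative and absolute compression errors. We give a short, self-contained proof of their main theorem, the rate $\mathcal O(1/\sqrt{nT})$ for smooth nonconvex costs with $n$ agents and $T$ iterations. The proof uses a combination of the primal and dual variables whose update contains neither the Laplacian nor the compressor. The network error is then controlled by three squared norms, each estimated in a few lines. The argument covers the whole parameter range of the original theorem. The same estimate also gives the rates $\mathcal O(1/(nT^\theta))$ and $\mathcal O(1/(nT))$ under the Polyak–Łojasiewicz (P–Ł) condition.

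## I. Introduction

In distributed optimization, a network of agents minimizes an average of private cost functions by communicating locally [2]. Lian *et al.* [3] showed that decentralized stochastic gradient descent (SGD) attains the rate $\mathcal O(1/\sqrt{nT})$ for nonconvex costs, a property known as linear speedup. Their analysis assumes that the local gradients stay within a bounded distance of the global gradient. Yi *et al.* [4] obtained the same rate without this assumption by a primal–dual method.

When bandwidth is scarce, the agents compress their messages [5]. Compressed primal–dual methods were studied in [6] for exact gradients and in [7] for stochastic gradients. Linear speedup is also known for compressed versions of exact diffusion [8], [9] and of momentum tracking [10]. These results concern other algorithms and do not treat the two kinds of compression error together. Xie *et al.* [1] introduced RCP-SGD and established linear speedup under simultaneous relative and absolute errors.

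To our knowledge, the proof in [1] is the only earlier proof of that theorem. Its Lyapunov function has five terms, including a dual error and an indefinite primal–dual product, both weighted by a generalized inverse of the Laplacian. Each term is expanded separately, and the expansions are combined through more than twenty auxiliary constants. The same construction is used in [7] and in the later work [11].

This paper replaces that construction. Its contributions are as follows.

1. We prove [1, Theorem 1] from a Lyapunov function made of three squared norms (Theorem 1). No generalized inverse appears, and no primal–dual product is expanded. The complete proof is Appendices A–C.
2. We replace the implicit parameter conditions of [1] by four explicit inequalities, which the original conditions imply (Proposition 1).
3. We deduce [1, Theorems 2 and 3] from the same estimate (Theorems 2 and 3). The local costs need not be bounded below. Such lower bounds are assumed in [4, Theorem 3] and used in [1, Appendix E].

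Several ingredients are borrowed. Shifting the dual variable by the local gradients at the network average, and the form of the descent inequality, come from [4], [1]. Linear combinations of primal and dual states appear in Lyapunov functions for continuous-time convex problems in [12], [13]. The recursion for the compressor input is standard [14], [1]. Our estimate of the consensus error is a discrete form of the classical energy estimate for $\dot x+Ax=q$. What we add is the choice of the combination that cancels the compressed message, and the use of the energy estimate to absorb the increments that drive the compression error.

Section II states the problem. Section III presents the algorithm, the theorems, and the idea of the proof. Section IV discusses the adapted compressors of [1], and Section V concludes. The proofs of the results in Section III are in the appendices.

*Notations:* The Euclidean and spectral norms are denoted by $\|\cdot\|$. A bold vector $\mathbf q\in\mathbb R^{nd}$ stacks $q_1,\dots,q_n\in\mathbb R^d$, and $\bar q=\frac1n\sum_iq_i$. We let $\mathbf K=(I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top)\otimes I_d$. For a random vector $\mathbf q$ and a positive semidefinite matrix $\mathbf A$, we write
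$$|\mathbf q|^2=\tfrac1n\mathbb E\|\mathbf q\|^2,\qquad |\mathbf q|_{\mathbf A}^2=\tfrac1n\mathbb E[\mathbf q^\top\mathbf A\mathbf q].$$
Thus $|\cdot|$ is a Hilbert norm, and $|\mathbf q|^2=|\mathbf K\mathbf q|^2+\mathbb E\|\bar q\|^2$.

## II. Preliminaries and Problem Formulation

### A. Distributed Stochastic Optimization

A group of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}$$
The agents communicate over a weighted undirected graph with Laplacian $L$. Its largest and smallest positive eigenvalues are $\bar\lambda$ and $\underline\lambda$. The assumptions below are those of [1].

**Assumption 1.** The graph is connected, and every $\nabla f_i$ is $L_f$-Lipschitz, where $L_f>0$.

**Assumption 2.** The samples $\xi_{i,k}$ are independent. For all $i$, $k$, and $x$,
$$\mathbb E\nabla F_i(x,\xi_{i,k})=\nabla f_i(x),\qquad \mathbb E\|\nabla F_i(x,\xi_{i,k})-\nabla f_i(x)\|^2\le\sigma^2 .$$

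**Assumption 3.** The value $f^*=\inf f$ is finite.

**Assumption 4** (P–Ł condition)**.** For some $\nu>0$ and all $x$,
$$\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*).\tag{2}$$

### B. Compression Method

**Assumption 5.** There are $\varphi\in(0,1]$, $r>0$, and $\sigma_{\mathcal C}\ge0$ such that, for all $x\in\mathbb R^d$,
$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\sigma_{\mathcal C}.\tag{3}$$

As usual, the samples and the compressor randomness drawn at an iteration are independent of the past. Writing $\mathcal C(x)-x=r(\mathcal C(x)/r-x)+(r-1)x$ gives
$$\mathbb E\|\mathcal C(x)-x\|^2\le r_0\|x\|^2+2r^2\sigma_{\mathcal C},\qquad r_0=2r^2(1-\varphi)+2(1-r)^2.\tag{4}$$

## III. Compressed Primal–Dual SGD Algorithm

### A. Algorithm Description

Let $\mathbf L=L\otimes I_d$. Let $\mathbf g^s_k$, $\mathbf g_k$, and $\mathbf g^b_k$ stack the vectors $\nabla F_i(x_{i,k},\xi_{i,k})$, $\nabla f_i(x_{i,k})$, and $\nabla f_i(\bar x_k)$, respectively. RCP-SGD [1] starts from any $\mathbf x_0\in\mathbb R^{nd}$, with $\mathbf v_0=\mathbf x^c_0=\mathbf 0$, and iterates
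$$
\begin{aligned}
\hat{\mathbf x}_k&=\mathbf x^c_k+h_k\,\mathcal C\big((\mathbf x_k-\mathbf x^c_k)/h_k\big),\\
\mathbf x^c_{k+1}&=(1-\alpha_x)\mathbf x^c_k+\alpha_x\hat{\mathbf x}_k,\\
\mathbf x_{k+1}&=\mathbf x_k-\eta_k(\gamma_k\mathbf L\hat{\mathbf x}_k+\omega_k\mathbf v_k+\mathbf g^s_k),\\
\mathbf v_{k+1}&=\mathbf v_k+\eta_k\omega_k\mathbf L\hat{\mathbf x}_k .
\end{aligned}\tag{5}
$$
Here $\mathcal C$ acts on each agent's block. The parameters have the form
$$\gamma_k=\beta_1\omega_k,\qquad \eta_k=\beta_2/\omega_k,\qquad h_k=h^k,\tag{6}$$
with $\beta_1,\beta_2>0$, $h\in(0,1)$, and $\alpha_x\in(0,1/r]$. Put $\varphi_1=\alpha_xr\varphi\in(0,1]$. We call the parameters *admissible* if, for all $k$,
$$\beta_1^2\underline\lambda\ge\frac92,\qquad \beta_1\beta_2\bar\lambda\le\frac1{16},\qquad r_0(\beta_1\beta_2\bar\lambda)^2\le\frac{\varphi_1^2}{15},\qquad \omega_k\ge\frac{8L_f}{\sqrt{\underline\lambda}} .\tag{7}$$

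### B. Convergence Analysis of RCP-SGD

Constants, including those in $\mathcal O(\cdot)$, may depend on the constants in the assumptions, on $\underline\lambda$, and on the fixed parameters $\alpha_x,h,\beta_1,\beta_2$ (and $\theta,\beta_0,t_1$ where these occur). They may also depend on upper bounds for $f(\bar x_0)-f^*$, $|\mathbf x_0|$, and $|\mathbf g^b_0|$. They do not depend on $k$, $T$, or $\omega$, and have no other dependence on $n$.

We begin with the main result.

**Theorem 1.** *Let Assumptions 1–3 and 5 hold, and let the parameters be admissible with $\omega_k=\omega$. Then, for every $T\ge1$,*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2\Big]=\mathcal O\Big(\frac1T\Big)+\mathcal O\Big(\frac1{\omega^2}\Big),\tag{8}$$
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2\omega(f(\bar x_0)-f^*)}{\beta_2T}+\frac{\beta_2L_f\sigma^2}{n\omega}+\mathcal O\Big(\frac1T\Big)+\mathcal O\Big(\frac1{\omega^2}\Big).\tag{9}$$
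*In particular, take $\omega=\beta_2\sqrt{T/n}$ with $T\ge64nL_f^2/(\beta_2^2\underline\lambda)$. Then the left side of (8) is $\mathcal O(n/T)$, and*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2(f(\bar x_0)-f^*)+L_f\sigma^2}{\sqrt{nT}}+\mathcal O\Big(\frac nT\Big).\tag{10}$$

*Proof.* See Appendix C. ∎

**Remark 1.** The leading term of (10) involves neither the graph nor the compressor. As in [1], no uniform bound on the gradients or on their dissimilarity is assumed.

The next two results use the P–Ł condition.

**Theorem 2.** *Let Assumptions 1–5 hold, let $\theta\in(0,1)$ and $T\ge1$, and let the parameters be admissible with $\omega_k=\beta_2(T+1)^\theta$. Then*
$$|\mathbf K\mathbf x_T|^2=\mathcal O(T^{-2\theta}),\qquad \mathbb Ef(\bar x_T)-f^*\le\frac{L_f\sigma^2}{2\nu nT^\theta}+\mathcal O(T^{-2\theta}).$$

*Proof.* See Appendix D. ∎

**Theorem 3.** *Let Assumptions 1–5 hold, and let the parameters be admissible with $\omega_k=\beta_0(k+t_1)$, where $0<\beta_0\le\nu\beta_2/3$ and $t_1\ge1$. Then, for every $T\ge1$,*
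$$|\mathbf K\mathbf x_T|^2=\mathcal O(T^{-2}),\qquad \mathbb Ef(\bar x_T)-f^*\le\frac{\beta_2^2L_f\sigma^2}{2\beta_0^2\,nT}+\mathcal O(T^{-2}).$$

*Proof.* See Appendix E. ∎

These statements contain the original ones.

**Proposition 1.** *For $j=1,2,3$, the hypotheses of [1, Theorem $j$] imply those of Theorem $j$ above.*

*Proof.* See Appendix F. ∎

### C. Proof Sketch

Put $\mathbf A=\beta_1\beta_2\mathbf L$ and $b=\beta_2/\beta_1$. The compressed state enters the update of $\mathbf x_k$ as $-\mathbf A\hat{\mathbf x}_k$, and that of $\beta_2\mathbf v_k$ as $b\mathbf A\hat{\mathbf x}_k$. It therefore cancels in $b\mathbf x_k+\beta_2\mathbf v_k$. Define
$$
\begin{aligned}
\mathbf w_k&=\mathbf K(b\mathbf x_k+\beta_2\mathbf v_k+\eta_k\mathbf g^b_k), &\qquad \mathbf y_k&=\mathbf x_{k+1}-\mathbf x_k,\\
\mathbf z_k&=\mathbf K\big(b\mathbf x_k-\eta_k(\mathbf g^s_k-\mathbf g^b_k)\big), & \mathbf u_k&=\mathbf x_k-\mathbf x^c_k,\\
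\mathbf p_k&=\mathbf K(\eta_{k+1}\mathbf g^b_{k+1}-\eta_k\mathbf g^b_k), & \mathbf e_k&=\hat{\mathbf x}_k-\mathbf x_k .
\end{aligned}
$$
In these variables, the primal and dual updates give
$$\mathbf K\mathbf y_k+\mathbf A\mathbf x_k=\mathbf z_k-\mathbf w_k-\mathbf A\mathbf e_k,\qquad \mathbf w_{k+1}=(1-b)\mathbf w_k+b\mathbf z_k+\mathbf p_k.\tag{11}$$
The second equation is an averaging step, so convexity suffices to estimate it. Squaring the first controls the consensus error and the increment $\mathbf K\mathbf y_k$ at once. That increment is exactly the term which must be absorbed in the recursion for the compressor input $\mathbf u_k$. This leads to the Lyapunov function
$$V_k=|\mathbf x_k|_{\mathbf A}^2+\frac4b|\mathbf w_k|^2+\frac{4\varphi_1}9|\mathbf u_k|^2.\tag{12}$$
Theorem 1 follows by summing its one-step estimate and the usual descent inequality.

## IV. Adapted Compressors

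Xie *et al.* also consider the compressor $\mathcal C'$ that returns $0$ with probability $q\in(0,1)$ and $\mathcal C(x)$ otherwise. As they observe, it satisfies (3) with $(1-q)\varphi$ and $(1-q)\sigma_{\mathcal C}$ in place of $\varphi$ and $\sigma_{\mathcal C}$. Theorems 1–3 therefore apply to it, which gives the convergence part of [1, Theorem 4].

The privacy part is independent of the convergence analysis. Every output law of $\mathcal C'$ has mass at least $q$ at $0$, so any two such laws differ by at most $1-q$ in total variation. Hence each single message is $(0,1-q)$-differentially private.

**Remark 2.** This bound does not extend to an agent's entire transcript. Take $d=1$, $\mathcal C(x)=x$, $F_i(x,\xi)=(x-\xi)^2/2$, $x_{i,0}=0$, and a constant step $\eta\in(0,1)$. Fix all received messages to be zero. If all samples are zero, agent $i$ sends only zeros. If $\xi_{i,1}$ is changed to $1$, then $x_{i,k}-x^c_{i,k}=\eta(1-\eta)^{k-2}\ne0$ for $k\ge2$, as long as only zeros have been sent. A nonzero message is then sent with probability one.

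## V. Conclusion

We proved the linear speedup of RCP-SGD, together with its two P–Ł rates, from one estimate for a sum of three squared norms. The parameter conditions are explicit and cover every setting allowed in [1]. We did not optimize the dependence of the higher-order terms on the graph or the compressor.

## Appendix A: Supporting Lemma

In Appendices A–E, Assumptions 1–3 and 5 hold and the parameters are admissible. All iterates have finite second moments, by induction on $k$.

Put $a=\beta_1\beta_2\underline\lambda$, so that $ab=\beta_2^2\underline\lambda$. We have $\mathbf K\mathbf A=\mathbf A\mathbf K=\mathbf A$, and (7) gives
$$a\mathbf K\preceq\mathbf A\preceq\tfrac1{16}\mathbf K,\qquad r_0\|\mathbf A\|^2\le\tfrac1{15}\varphi_1^2,\qquad b\le\tfrac29a,\qquad \eta_k^2L_f^2\le\tfrac1{64}ab.\tag{13}$$
In particular, $b<1$, $\eta_kL_f\le a/16\le1/2$, and $b+\eta_kL_f\le2a/7$. Write
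$$X_k=|\mathbf K\mathbf x_k|^2,\quad Y_k=\mathbb E\|\bar y_k\|^2,\quad G_k=\mathbb E\|\bar g_k\|^2,\quad D_k=\mathbb E\|\nabla f(\bar x_k)\|^2,\quad \Delta_k=\mathbb Ef(\bar x_k)-f^*.$$
By (13) and smoothness,
$$a^2X_k\le|\mathbf A\mathbf x_k|^2,\qquad |\mathbf g_k-\mathbf g^b_k|^2\le L_f^2X_k,\qquad |\mathbf g^b_{k+1}-\mathbf g^b_k|^2\le L_f^2Y_k.\tag{14}$$

**Lemma 1.** *For all $k\ge0$,*
$$Y_k\le\eta_k^2(G_k+\sigma^2/n),\tag{15}$$
$$\Delta_{k+1}\le\Delta_k-\frac{\eta_k}2D_k-\frac{\eta_k}4G_k+\frac{\eta_kL_f^2}2X_k+\frac{L_f\sigma^2\eta_k^2}{2n}.\tag{16}$$

*Proof.* Since $\mathbf 1_n^\top L=0$ and $\mathbf v_0=\mathbf 0$, we have $\bar v_k=0$ and $\bar y_k=-\eta_k\bar g^s_k$. Given the past, $\bar g^s_k$ has mean $\bar g_k$ and variance at most $\sigma^2/n$. This proves (15). Smoothness of $f$ then gives
$$
\begin{aligned}
\Delta_{k+1}&\le\Delta_k-\eta_k\mathbb E[\nabla f(\bar x_k)^\top\bar g_k]+\frac{L_f}2Y_k\\
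&=\Delta_k-\frac{\eta_k}2\big(D_k+G_k-\mathbb E\|\bar g_k-\nabla f(\bar x_k)\|^2\big)+\frac{L_f}2Y_k .
\end{aligned}
$$
The last expectation is at most $|\mathbf g_k-\mathbf g_k^b|^2\le L_f^2X_k$. Now use (15) and $\eta_kL_f\le1/2$. ∎

## Appendix B: Auxiliary Result

**Lemma 2.** *For all $k\ge0$,*
$$
\begin{aligned}
V_{k+1}\le{}&V_k-\frac1{10}|\mathbf A\mathbf x_k|^2-|\mathbf w_k|^2-\frac{\varphi_1^2}{45}|\mathbf u_k|^2\\
&+Y_k+\frac8{b^2}|\mathbf p_k|^2+11\sigma^2\eta_k^2+(1+r^2)\sigma_{\mathcal C}h_k^2 .
\end{aligned}\tag{17}
$$

*Proof.* By definition, $\mathbf z_k-\mathbf w_k=-\mathbf K(\beta_2\mathbf v_k+\eta_k\mathbf g^s_k)$. Hence (5) gives
$$\mathbf K\mathbf y_k+\mathbf A\hat{\mathbf x}_k=\mathbf z_k-\mathbf w_k,\qquad \mathbf w_{k+1}-\mathbf w_k=b(\mathbf K\mathbf y_k+\mathbf A\hat{\mathbf x}_k)+\mathbf p_k,$$
which proves (11). We estimate the three terms of $V_k$ in turn.

**(i)** Expanding the squares gives the identity
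$$|\mathbf K\mathbf y_k+\mathbf A\mathbf x_k|^2=|\mathbf x_{k+1}|_{\mathbf A}^2-|\mathbf x_k|_{\mathbf A}^2+|\mathbf A\mathbf x_k|^2+|\mathbf K\mathbf y_k|^2-|\mathbf y_k|_{\mathbf A}^2 .$$
By (11), the left side is at most $3|\mathbf z_k|^2+3|\mathbf w_k|^2+3|\mathbf A\mathbf e_k|^2$. By (4), $|\mathbf e_k|^2\le r_0|\mathbf u_k|^2+2r^2\sigma_{\mathcal C}h_k^2$. With (13), we obtain
$$|\mathbf x_{k+1}|_{\mathbf A}^2-|\mathbf x_k|_{\mathbf A}^2\le-|\mathbf A\mathbf x_k|^2-\frac{15}{16}|\mathbf K\mathbf y_k|^2+3|\mathbf z_k|^2+3|\mathbf w_k|^2+\frac{\varphi_1^2}5|\mathbf u_k|^2+r^2\sigma_{\mathcal C}h_k^2.\tag{18}$$

**(ii)** By (11) and convexity, $|\mathbf w_{k+1}|^2\le(1-b)|\mathbf w_k|^2+b|\mathbf z_k+\mathbf p_k/b|^2$. Thus
$$\frac4b\big(|\mathbf w_{k+1}|^2-|\mathbf w_k|^2\big)\le-4|\mathbf w_k|^2+8|\mathbf z_k|^2+\frac8{b^2}|\mathbf p_k|^2.\tag{19}$$

**(iii)** By (5),
$$\mathbf u_{k+1}-\mathbf y_k=(1-\alpha_xr)\mathbf u_k+\alpha_xr\big(\mathbf u_k-h_k\mathcal C(\mathbf u_k/h_k)/r\big).$$
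Convexity and (3) give $|\mathbf u_{k+1}-\mathbf y_k|^2\le(1-\varphi_1)|\mathbf u_k|^2+\sigma_{\mathcal C}h_k^2$. Let $\tau=\varphi_1/2$. Since $1-\varphi_1\le(1-\tau)^2$, a second use of convexity gives
$$|\mathbf u_{k+1}|^2\le\frac{|\mathbf u_{k+1}-\mathbf y_k|^2}{1-\tau}+\frac{|\mathbf y_k|^2}\tau\le(1-\tau)|\mathbf u_k|^2+\frac{|\mathbf y_k|^2}\tau+2\sigma_{\mathcal C}h_k^2 .$$
As $|\mathbf y_k|^2=|\mathbf K\mathbf y_k|^2+Y_k$, it follows that
$$\frac{4\varphi_1}9\big(|\mathbf u_{k+1}|^2-|\mathbf u_k|^2\big)\le-\frac{2\varphi_1^2}9|\mathbf u_k|^2+\frac89|\mathbf K\mathbf y_k|^2+Y_k+\sigma_{\mathcal C}h_k^2.\tag{20}$$

Add (18)–(20). The terms in $|\mathbf K\mathbf y_k|^2$ can be dropped, because $8/9<15/16$. It remains to bound $11|\mathbf z_k|^2$. The noise $\mathbf g_k^s-\mathbf g_k$ has conditional mean zero, so (14) and $b+\eta_kL_f\le2a/7$ give
$$|\mathbf z_k|^2\le(b+\eta_kL_f)^2X_k+\sigma^2\eta_k^2\le\frac4{49}|\mathbf A\mathbf x_k|^2+\sigma^2\eta_k^2 .$$
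Since $44/49<9/10$, this proves (17). ∎

## Appendix C: The Proof of Theorem 1

Here $\eta_k=\eta$, so (14) gives $|\mathbf p_k|^2\le\eta^2L_f^2Y_k$. By (13) and (15),
$$Y_k+\frac8{b^2}|\mathbf p_k|^2\le\Big(\frac{2a}{9b}+\frac a{8b}\Big)Y_k\le\frac{2a\eta^2}{5b}(G_k+\sigma^2).$$
Let $X$, $G$, and $D$ be the averages of $X_k$, $G_k$, and $D_k$ over $0\le k<T$. Sum (17), use $V_T\ge0$ and $a^2X_k\le|\mathbf A\mathbf x_k|^2$, and multiply by $10/(a^2T)$. Since $\eta^2/(ab)=1/(\underline\lambda\omega^2)$ and $110/a^2\le25/(ab)$, the result is
$$X\le\frac{4G}{\underline\lambda\omega^2}+R,\qquad R=\frac{29\sigma^2}{\underline\lambda\omega^2}+\frac{10}{a^2T}\Big(V_0+\frac{(1+r^2)\sigma_{\mathcal C}}{1-h^2}\Big).\tag{21}$$
We have $\mathbf u_0=\mathbf x_0$ and $|\mathbf w_0|\le b|\mathbf x_0|+|\mathbf g^b_0|/(2L_f)$. Hence $V_0=\mathcal O(1)$ and $R=\mathcal O(1/T)+\mathcal O(1/\omega^2)$.

Next, sum (16), use $\Delta_T\ge0$, and multiply by $2/(\eta T)$:
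$$D+\frac G2\le B+L_f^2X,\qquad B=\frac{2\omega\Delta_0}{\beta_2T}+\frac{\beta_2L_f\sigma^2}{n\omega}.\tag{22}$$
By (7), $4L_f^2/(\underline\lambda\omega^2)\le1/16$. Substituting (21) into (22) therefore yields
$$D+\frac G4\le B+L_f^2R,$$
which proves (9). Inserting this bound on $G$ into (21) gives
$$X\le\frac54R+\frac{16B}{\underline\lambda\omega^2}.$$
This proves (8), because $\omega$ is bounded below by (7). The remaining claims follow by setting $\omega=\beta_2\sqrt{T/n}$. ∎

## Appendix D: The Proof of Theorem 2

Below, $C$ denotes a constant whose value may change between occurrences. By (2) and (16),
$$\Delta_{k+1}\le(1-\nu\eta_k)\Delta_k+\frac{\eta_kL_f^2}2X_k+\frac{L_f\sigma^2\eta_k^2}{2n}.\tag{23}$$
Smoothness and $f(x-\nabla f(x)/L_f)\ge f^*$ give
$$\|\nabla f(x)\|^2\le2L_f(f(x)-f^*).\tag{24}$$
The next lemma treats both step-size schedules.

**Lemma 3.** *Under the hypotheses of Theorem 2 or Theorem 3, there is a constant $\rho\in(0,1)$ such that $X_k\le C(\eta_k^2+\rho^k)$ for $0\le k\le T$.*

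*Proof.* Both schedules satisfy
$$0\le\eta_k-\eta_{k+1}\le\frac{\eta_k}{k+1},\qquad \eta_j\le(1+k-j)\eta_k\quad(j\le k).\tag{25}$$
Let $M_k=\max\{1,\Delta_0+V_0,\dots,\Delta_k+V_k\}$, and note that $X_k\le V_k/a$.

**(i)** We first obtain a recursion for $V_k$. By (14) and (24), $G_k\le2D_k+2L_f^2X_k\le CM_k$, so (15) gives $Y_k\le C\eta_k^2M_k$. Thus $|\mathbf g^b_{k+1}-\mathbf g^b_k|\le C\sqrt{M_k}$. Summing these increments gives $|\mathbf g^b_k|\le C(k+1)\sqrt{M_k}$. By (25),
$$|\mathbf p_k|\le\eta_{k+1}|\mathbf g^b_{k+1}-\mathbf g^b_k|+(\eta_k-\eta_{k+1})|\mathbf g^b_k|\le C\eta_k\sqrt{M_k}.$$
Put $\mu=\min\{a/10,\,b/4,\,\varphi_1/20\}$. Since $|\mathbf A\mathbf x_k|^2\ge a|\mathbf x_k|_{\mathbf A}^2$, Lemma 2 gives
$$V_{k+1}\le(1-\mu)V_k+C\eta_k^2M_k+Ch^{2k}.\tag{26}$$

**(ii)** We next bound $M_k$. Adding (23) and (26), we find a constant $C_1>0$ such that
$$\Delta_{k+1}+V_{k+1}\le(1-\nu\eta_k)\Delta_k+(1-\mu+C_1\eta_k)V_k+C_1\eta_k^2M_k+C_1h^{2k}.$$
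Let $\eta_*=\min\{\mu/(\nu+C_1),\,\nu/C_1\}$. If $\eta_k\le\eta_*$, the right side is at most $(1-\nu\eta_k)M_k+\nu\eta_kM_k+C_1h^{2k}$. In that case $M_{k+1}\le M_k+C_1h^{2k}$.

If $\eta_k>\eta_*$, we still have $M_{k+1}\le CM_k$. The number of such indices $k<T$ is at most $\eta_*^{-1/\theta}$ in Theorem 2, and at most $\beta_2/(\beta_0\eta_*)$ in Theorem 3. As $\sum_kh^{2k}<\infty$, we conclude that $M_k\le C$ for $k\le T$.

**(iii)** Iterating (26) and using (25) now gives
$$V_k\le(1-\mu)^kV_0+C\sum_{j<k}(1-\mu)^{k-1-j}\big((1+k-j)^2\eta_k^2+h^{2j}\big)\le C(\eta_k^2+\rho^k)$$
for any fixed $\rho$ with $\max\{1-\mu,h^2\}<\rho<1$. ∎

We now prove Theorem 2, where $\eta_k=\eta=(T+1)^{-\theta}$. The consensus bound follows from Lemma 3 at $k=T$. The second bound is trivial if $f$ is constant. Otherwise (2) and (24) give $\nu\le L_f$, so $\nu\eta\le1/2$. Iterating (23) with Lemma 3 yields
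$$\Delta_T\le\frac{L_f\sigma^2\eta}{2\nu n}+C\eta^2+CT\max\{1-\nu\eta,\rho\}^{T-1}.$$
Since $(1-\nu\eta)^{T-1}\le\exp\big(-\nu(T-1)/(T+1)^\theta\big)$ and $\theta<1$, the last term decays faster than every power of $T$. ∎

## Appendix E: The Proof of Theorem 3

Write $t=k+t_1$. Lemma 3 gives $X_k\le C/t^2$, which proves the consensus bound. As above, we may assume that $f$ is not constant, and then $3/t\le\nu\eta_k\le1/2$. By (23),
$$\Delta_{k+1}\le\Big(1-\frac3t\Big)\Delta_k+\frac P{t^2}+\frac Q{t^3},\qquad P=\frac{\beta_2^2L_f\sigma^2}{2\beta_0^2n},$$
for some constant $Q\ge t_1^2\Delta_0$. We claim that $\Delta_k\le P/t+Q/t^2$. This holds at $k=0$. If it holds at $k$, then
$$\Delta_{k+1}\le P\,\frac{t-2}{t^2}+Q\,\frac{t-2}{t^3}\le\frac P{t+1}+\frac Q{(t+1)^2}.$$
Taking $k=T$ completes the proof. ∎

## Appendix F: The Proof of Proposition 1

This appendix uses only the definitions of the constants in [1, Appendices C and E], whose names we keep. Our $h$ is denoted by $h_0$ there. Put $s=\beta_1\beta_2\bar\lambda$. If $r_0=0$, the third condition in (7) is automatic, and the steps involving $r_0$ are omitted.

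**(i)** Theorems 1 and 2 of [1] require $\beta_1>c_0$ and $\omega>\beta_3$. In Theorem 2, the latter follows from the lower bound on $T$. The definitions give
$$c_0\ge\max\Big\{1,\frac9{2\underline\lambda}\Big\},\qquad \beta_3\ge\sqrt{\beta_6}\ge\frac{4(1+\beta_1)L_f}{\sqrt{\underline\lambda}} .$$
These imply the first and fourth conditions in (7).

The hypothesis $\omega>\beta_3$ also restricts $\beta_2$, because $\beta_3\ge\beta_2/\beta_4$ and $\beta_4$ depends on $\omega$. The first three entries of the maximum defining $\beta_3$, together with $\beta_1>c_0$, make $\tilde\epsilon_1$, $\epsilon_4$, and $\epsilon_6$ positive. Hence $\beta_4>0$ and $\eta<\beta_4$. By the definition of $\beta_4$, this implies $\eta\tilde\epsilon_2<\tilde\epsilon_1$ and $\eta\epsilon_{11}<\epsilon_{10}$. With $\gamma=\beta_1\omega$, these constants satisfy
$$\tilde\epsilon_1\le\frac{\gamma\bar\lambda}2,\qquad \tilde\epsilon_2\ge\Big(7+\frac8{\varphi_1}\Big)\gamma^2\bar\lambda^2,\qquad \epsilon_{10}=\frac{\varphi_1(1+\varphi_1)}2,\qquad \epsilon_{11}\ge\frac{\gamma\bar\lambda r_0}2 .$$
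Since $s=\eta\gamma\bar\lambda$, we obtain $s\le\varphi_1/(16+14\varphi_1)\le1/16$ and $r_0s\le\varphi_1(1+\varphi_1)$. Multiplying these bounds gives
$$r_0s^2\le\varphi_1^2\,\frac{1+\varphi_1}{16+14\varphi_1}\le\frac{\varphi_1^2}{15}.$$

**(ii)** Theorem 3 of [1] requires
$$0<\beta_0<\frac{\nu\beta_2}4,\qquad \beta_1>1+\frac9{2\underline\lambda},\qquad t_1>\bar c_5\ge\max\Big\{2,\frac{\bar c_3}{\beta_0}\Big\},$$
where $\bar c_3\ge8L_f/\sqrt{\underline\lambda}$. These give our conditions on $\beta_0$ and $t_1$, and the first and fourth conditions in (7). That theorem also requires
$$\beta_2<\frac{m_1}{m_2},\qquad \beta_2<\frac{\sqrt{m_8^2+2m_7m_9}-m_8}{2m_9}\le\frac{m_7}{2m_8}.$$
Here $m_1\le\beta_1\bar\lambda/2$, $m_2\ge8\beta_1^2\bar\lambda^2/\varphi_1$, $m_7\le\varphi_1$, and $m_8\ge\beta_1\bar\lambda r_0$. Thus $s\le\varphi_1/16$ and $r_0s\le\varphi_1/2$, so $r_0s^2\le\varphi_1^2/32$. ∎
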